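\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\re}{Re}

\title{The Critical Sub-Channel Width for Energy Detection of\\
Equal-Power, Single-Tap Users in OFDM Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-point FFT is cut at random into sub-channels of $m\sim\alpha\log n$
subcarriers, and about $\rho n$ users pick a sub-channel and a signature at
random. The receiver knows how many signatures are active in each sub-channel
and selects those with the largest correlation energy over $t\gg\log n$ slots.
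We ask how large $\alpha$ must be, for single-tap users of equal received power
and bounded noise power. At every load $\rho$, error-free detection in the
whole band has the sharp threshold $\alpha=4/(\beta+\beta^3)$, where
$\beta\in(0,1)$ solves $(1-\beta^2)^2=2\rho\beta$. Below it, no number of slots
helps. For $\rho\geq1$, the missed detection probability of a single user jumps
from one to zero at $\alpha=1/(1-\rho\log(1+1/\rho))$. For every $\rho<1$, a
strictly smaller width than this last formula suffices for a single user.
\end{abstract}

\section{Introduction}

Compressive random access identifies active users from a few observations of
their superposed signatures. Wunder, Flinth and Gro\ss\ \cite{WFG21} proposed to
run many small instances of this task side by side. The $n$ subcarriers are
split at random into sub-channels of size $m$, the signatures are the columns of
the resulting subsampled FFT matrices, and the receiver thresholds correlation
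energies averaged over $t$ slots. Their scaling has $m$ of order $\log n$, a
comparable number of users per sub-channel, and $t=n$.

Averaging over slots removes the fluctuations due to data and noise. It does not
remove the cross-correlations of the signatures, which are the same in every
slot. When $m\sim\alpha\log n$, both the number of idle signatures and the number
of sub-channels are exponential in $m$, so exponentially unlikely patterns of
cross-correlations do occur. The constant $\alpha$ therefore decides whether the
scheme works. \emph{How wide must a sub-channel be?}

We study this question for single-tap users of equal received power, bounded
noise power, known numbers of active signatures, and $t/\log n\to\infty$. With
about $\rho n$ users, put
\begin{equation}\label{eq:thresholds}
\alpha_*(\rho)=\frac{4}{\beta(1+\beta^2)},\qquad
\alpha_1(\rho)=\frac{1}{1-\rho\log(1+1/\rho)},
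\end{equation}
where $\beta$ is the unique root of $(1-\beta^2)^2=2\rho\beta$ in $(0,1)$.
Theorem~\ref{thm:band} shows that $\alpha_*$ is the sharp threshold for making no
error anywhere in the band, at every load. Theorem~\ref{thm:user} shows that
$\alpha_1$ is the sharp threshold for detecting a given user if and only if
$\rho\geq1$. At full load the two widths are about $9.46\log n$ and $3.26\log n$.
These are statements about the energy detector, and other receivers may need
less. We do not determine the per-user threshold for $\rho<1$.

The closest earlier work is \cite{WFG21} and its sequel \cite{WFG22}. The latter
uses mutual coherence to prove that arbitrary overload can be sustained at the
price of delay. These are sufficient conditions, and we know of no earlier sharp
threshold for the width. Correlation detection for random access with Gaussian
signatures is studied in \cite{FRG}, and multichannel thresholding in
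\cite{GRSV}. Ramesh, Murthy and Tyagi \cite{RMT} show that the same energy
statistic needs an order-optimal number of slots when a fresh Gaussian matrix is
drawn in each slot, in which case the cross-correlations average out. For a
fixed matrix of independent spherical pilots, \cite{FHJC} gives scaling laws, up
to constants, for covariance-based receivers. Sharp constants for a related
ranking problem in linear associative memories appear in \cite{BKNLL}, with
Gaussian embeddings and polynomially many competitors.

Our setting differs in that the signatures form a cyclic group. A sub-channel is
described by only $O(\log^2n)$ bits, and it has exact arithmetic coincidences.
For example, the midpoint of two active signatures is equally correlated with
both. We show that such coincidences can at most halve an error exponent while
being $n$ times rarer, which is just enough. Several tools are borrowed: the
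moment method for lacunary series \cite{SZ}, the tightness of the union bound
below a critical rate \cite{Gallager}, the combination of a second moment with
concentration \cite{Frieze}, and Gaussian replacement through a soft maximum and
polynomial approximation, as in \cite{MS}.

\emph{Notations}. Logarithms are natural and $\omega=e^{2\pi\imath/n}$. We write
$y\wedge K=\min(y,K)$ and $\E[Y;\cE]=\E[Y1_{\cE}]$. ``With high probability''
(w.h.p.) means with probability tending to one as $n\to\infty$. The positive
constants $C,c_0$ do not depend on $n$ and may change from line to line. For the
inequalities of Bernstein, McDiarmid and Sudakov, and for Gaussian concentration
of Lipschitz functions, see \cite{BLM}.

\section{System Model}

We take the proxy measurement model of \cite{WFG21} with channels of length one
and ideal power control, and we use the data slots only. The $c=\lfloor
n/m\rfloor$ sub-channels are disjoint $m$-subsets of $\Zn$, drawn uniformly at
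random. A sub-channel $\B$ has the $n$ unit-norm signatures
\[
\ba_l=m^{-1/2}\big(\omega^{-bl}\big)_{b\in\B},\qquad l\in\Zn .
\]
Each of $k_u$ users picks a sub-channel and a signature uniformly and
independently. If $k$ users pick $\B$, with signatures $s_1,\dots,s_k$, the base
station observes there
\[
y_i=\sum_{j=1}^k h_jd_{ij}\ba_{s_j}+z_i,\qquad i=1,\dots,t.
\]
The channel coefficients $h_j$ are arbitrary fixed numbers of modulus one. The
symbols $d_{ij}$ are uniform BPSK or QPSK, the noise is
$z_i\sim\mathcal{CN}(0,\sigma^2I_m)$, and all symbols and noise vectors in the
system are independent. The signatures in $\cS=\{s_1,\dots,s_k\}$ are
\emph{active} and the others are \emph{idle}. Collisions are allowed. Throughout,
\begin{equation}\label{eq:scaling}
k_u/n\to\rho\in(0,\infty),\qquad m/\log n\to\alpha\in(0,\infty),\qquad
\sigma=O(1).
\end{equation}
We write $R=1/\alpha$, so that $n=e^{Rm+o(m)}$.

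\section{Detection algorithm}

In each sub-channel the receiver computes the scores
\[
\widehat T(l)=\frac1t\sum_{i=1}^t|\ba_l^Hy_i|^2
\]
and outputs the $|\cS|$ signatures with the largest scores, breaking ties
arbitrarily. This is the hierarchical thresholding step of \cite{WFG21} for
channels of length one. Define
\[
Z(d)=m^{-1/2}\sum_{b\in\B}\omega^{bd},\qquad X(d)=|Z(d)|^2,\qquad
T(l)=\frac1m\sum_{j=1}^kX(s_j-l).
\]
Then $X(0)=m$ and $|\ba_l^H\ba_{l'}|^2=X(l-l')/m$. Given the sub-channels and the
users' choices, $\ba_l^Hy_i$ is centered with variance $T(l)+\sigma^2$, and is
sub-Gaussian with a proportional variance proxy. By Bernstein's inequality,
$\widehat T(l)$ has relative deviation more than $\eta\in(0,1)$ from its mean
with probability at most $2e^{-c_0\eta^2t}$. Hence, if $t/\log n\to\infty$, then
w.h.p.
\begin{equation}\label{eq:slots}
\widehat T(l)=(1+o(1))\,(T(l)+\sigma^2)
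\quad\text{uniformly over all $l$ and all sub-channels.}
\end{equation}

\section{Performance analysis}

\subsection{Figures of merit}

\emph{Band error}. $P_{\rm band}$ is the probability that the output differs from
$\cS$ in at least one sub-channel.

\emph{Missed detection}. $P_{\rm md}$ is the probability that the signature of a
given user is absent from the output of that user's sub-channel.

\subsection{Concentration on a narrow sub-channel}

Let $W,W'$ be jointly circular Gaussian with unit variances and $|\E
W\overline{W'}|=q$. We will use
\begin{equation}\label{eq:mgf}
\E e^{\gamma|W|^2+\gamma'|W'|^2}
=\frac{1}{(1-\gamma)(1-\gamma')-\gamma\gamma'q^2},
\end{equation}
which holds if $\gamma'\leq0\leq\gamma<1$ or if $0\leq\gamma=\gamma'<1/(1+q)$. The
first lemma compares one random user with a Gaussian vector, for a fixed
sub-channel.

\begin{lemma}\label{lem:good}
There are $\epsilon=\epsilon(\alpha)>0$ and a family of \emph{good} $m$-subsets of
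$\Zn$, containing a uniformly random $m$-subset with probability $1-o(1/n)$, such
that the following hold uniformly over good $\B$. Here $s$ is uniform in $\Zn$
and $g\sim\mathcal{CN}(0,I_m)$ is a row vector.
\begin{itemize}
\item[(i)] For fixed $p$ and bounded continuous $F$, uniformly in
$l_1,\dots,l_p$,
\[
\E F\big(Z(s-l_1),\dots,Z(s-l_p)\big)=\E F(g\ba_{l_1},\dots,g\ba_{l_p})+o(1).
\]
\item[(ii)] $\E X(s)=1$, $\E X(s)^2\leq C$, and
$\E[e^{\tau X(s)};X(s)\leq\epsilon m]\leq C_\tau$ for every $\tau\in(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=\lceil3\epsilon m\rceil$. Call $\B$ good if, after deleting at most one
element, it satisfies no relation $\sum_b\nu_bb=0$ in $\Zn$ with integers $\nu_b$
and $0<\sum|\nu_b|\leq D$. There are at most $2^D\binom{m+D}{D}$ coefficient
vectors, and this is at most $n^{1/4}$ for small $\epsilon$ and large $n$. Draw
the elements one at a time. An equation $\nu b=y$ with $\nu\neq0$ has at most
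$|\nu|$ solutions. So a new element completes a relation with earlier ones with
conditional probability at most $Dn^{1/4}/(n-m)$. This happens twice with
probability at most $n^{-3/2+o(1)}$, and otherwise $\B$ is good.

Let $Z'$ be $Z$ without the deleted term, and $X'=|Z'|^2$. Then $|Z-Z'|\leq
m^{-1/2}$ and $|X-X'|\leq2$. The remaining variables $\omega^{bs}$ and their
conjugates have the same mixed moments up to degree $D$ as independent uniform
phases. Take any sequence of good sets and tuples along which the Gram matrix of
$\ba_{l_1},\dots,\ba_{l_p}$ converges. The moments of $(Z'(s-l_i))_i$ then converge
to the circular Gaussian ones, so $(Z(s-l_i))_i$ converges in law. Compactness of
the set of Gram matrices gives (i).

Parseval's identity gives $\E X(s)=1$. For $2p\leq D$, moment matching gives $\E
X'(s)^p\leq p!$. In particular $\E X(s)^2\leq C$, and
$\PP(X'(s)\geq p)\leq p!/p^p\leq e\sqrt p\,e^{-p}$ for $1\leq p\leq D/2$. Summing
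this against $e^{\tau(p+3)}$ over $p\leq\epsilon m+2$ completes (ii).
\end{proof}

Correlations above $\epsilon m$ need a different argument, which uses the
randomness of $\B$. In a tuple $d_1,\dots,d_r\in\Zn$, call $d_i$ \emph{tied} if
$\sum_{j\leq i}\nu_jd_j=0$ for some integers $|\nu_j|\leq m$ with $\nu_i\neq0$.
For independent uniform entries, $d_i$ is tied with conditional probability at
most $(2m+1)^rm/n$ given the earlier ones. So, for fixed $r$,
\begin{equation}\label{eq:tied}
\PP(\text{at least $\nu$ entries are tied})\leq e^{o(m)}n^{-\nu}.
\end{equation}

\begin{lemma}\label{lem:peaks}
Fix $r$, and put $(\kappa_0,\kappa_1,\kappa_2)=(1,2,5)$. Let $d_1,\dots,d_r$ be
nonzero, with exactly $\nu\leq2$ tied entries. For a uniformly random $m$-subset
$\B$, uniformly over such tuples,
\[
\E\exp\Big(\frac1{\kappa_\nu}\sum_{j=1}^rX(d_j)\Big)\leq e^{o(m)}.
\]
\end{lemma}

\begin{proof}
Let $\chi(b)=(\omega^{bd_j})_j$ with $b$ uniform in $\Zn$. Say that a group of
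entries has constant $\kappa$ if
$\E e^{2\re\langle\lambda,\chi(b)\rangle}\leq(1+o(1))e^{\kappa\|\lambda\|^2}$,
uniformly over bounded sets of vectors $\lambda$ supported on the group. Since
$\chi$ is bounded, moments of degree at most $\sqrt m$ determine the left side up
to $o(1)$.

The untied entries satisfy no nontrivial relation with coefficients bounded by
$m$, so their moments match those of independent uniform phases $\xi$. As $\E
e^{2\re(\bar\lambda\xi)}=\sum_p|\lambda|^{2p}/(p!)^2\leq e^{|\lambda|^2}$, they
form a group with constant $1$. Any single nonzero entry gives a centered
variable of modulus one, and has constant $2$ by Hoeffding's lemma. By H\"older's
inequality, constants add over disjoint groups. This gives the constants
$\kappa_0$ and $\kappa_2$.

Now let there be one tied entry $d$. If its order in $\Zn$ exceeds $\sqrt m$, it
has constant $1$ by moment matching, and the total is $2$. Otherwise take any
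relation with coefficients bounded by $\sqrt m$ and multiply it by the order of
$d$. This shows that all untied entries have coefficient zero in it. So, up to
degree $\sqrt m$, the variable $\omega^{bd}$ behaves as if independent of the
others, and the constant is $\max(1,2)=2$.

Put $\bar\chi=m^{-1}\sum_{b\in\B}\chi(b)$, so that
$\sum_jX(d_j)=m\|\bar\chi\|^2$. The mean of a convex function of a sample sum is
no larger without replacement than with replacement \cite[Theorem 4]{Hoeffding}.
Hence $\E\exp(m[2\re\langle\lambda,\bar\chi\rangle-\kappa_\nu\|\lambda\|^2])\leq
e^{o(m)}$. The bracket has maximum $\|\bar\chi\|^2/\kappa_\nu$, attained in the
ball $\|\lambda\|\leq\sqrt r$. On an $m^{-1/2}$-net of this ball the maximum is
smaller by at most $\kappa_\nu/m$. Summing over such a net, of polynomial size,
proves the claim.
\end{proof}

The two lemmas combine into the tail bound behind both achievability proofs.

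\begin{lemma}\label{lem:tail}
Fix $\tau\in(0,1)$, $\lambda>0$ and $M\geq1$. Let $\psi$ be a continuous function
on $[0,\infty)^2$ with $\psi(y,y')\leq\tau y$ and $\E e^{\psi(|W|^2,|W'|^2)}\leq M$
for all $q\in[0,1]$. Consider a random sub-channel with a given number $1\leq
k\leq Cm$ of users, fix $l$, and put $\pi_k=e^{-\lambda m}M^k$. The probability
that $\B$ is good, $l$ is idle, and
\begin{equation}\label{eq:event}
\tau X(s_1-l)+\sum_{j=2}^k\psi\big(X(s_j-l),X(s_j-s_1)\big)\geq\lambda m
\end{equation}
is at most
$e^{o(m)}\big(\pi_k+n^{-1}\pi_k^{1/2}+n^{-2}\pi_k^{1/5}+n^{-3}\big)$, uniformly in
$k$ and $l$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:good}(ii), used with an exponent in $(\tau,1)$, gives uniform
integrability. Together with (i) it yields, uniformly in good $\B$, $l$ and $s_1$,
\begin{equation}\label{eq:bulk}
\E_s\big[e^{\psi(X(s-l),X(s-s_1))};\,X(s-l)\leq\epsilon m\big]\leq M+o(1).
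\end{equation}
Let $H=\{1\}\cup\{j:X(s_j-l)>\epsilon m\}$ and
$r=1+\lceil\lambda/(\tau\epsilon)\rceil$. For a set $J\ni1$ of at most $r$ users
put $U_J=\sum_{j\in J}X(s_j-l)$. Condition on a good $\B$ and on $(s_j)_{j\in J}$.
By Markov's inequality and \eqref{eq:bulk}, the probability that
\eqref{eq:event} holds with $H=J$ is at most $e^{o(m)}(1\wedge\pi_ke^{\tau U_J})$.
If instead $|H|>r$, then some $J$ of size $r$ has $\tau U_J\geq\lambda m$, so that
$1\wedge\pi_ke^{\tau U_J}=1$. The probability in question is therefore at most
\[
e^{o(m)}\sum_J\E\big[1\wedge\pi_ke^{\tau U_J};\ s_j\neq l\text{ for all }j\in J\big],
\]
where the expectation now runs over all $\B$. There are polynomially many $J$.
Split according to the number $\nu$ of tied entries of $(s_j-l)_{j\in J}$, and use
\eqref{eq:tied}. For $\nu\leq2$ apply $1\wedge y\leq y^{1/\kappa_\nu}$ and
Lemma~\ref{lem:peaks}. For $\nu\geq3$ bound the integrand by one.
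\end{proof}

Finally, maxima of clipped scores can be computed with Gaussian users. Let $G$ be
a $k\times m$ matrix of independent $\mathcal{CN}(0,1)$ entries. For nonempty
$\cL\subset\Zn$ put
\[
\Phi_K(\cL)=\max_{l\in\cL}\sum_{j=1}^k\big(X(s_j-l)\wedge K\big),\qquad
\Phi^G_K(\cL)=\max_{l\in\cL}\sum_{j=1}^k\big(|(G\ba_l)_j|^2\wedge K\big).
\]

\begin{lemma}\label{lem:gauss}
Fix $K,\eta>0$. For large $n$, every good $\B$, every $k\leq Cm$ and every $\cL$,
\[
\PP\big(|\Phi_K(\cL)-\E\Phi_K^G(\cL)|>\eta m\big)\leq e^{-c_0m}.
\]
\end{lemma}

\begin{proof}
One user changes $\Phi_K$ by at most $K$. By McDiarmid's inequality it suffices to
show $\E\Phi_K=\E\Phi_K^G+o(m)$. Replace $\max_l(\cdot)$ by
$L^{-1}\log\sum_le^{L(\cdot)}$ with $L$ fixed, at a cost of at most $L^{-1}\log n$.
Then exchange the users for rows of $G$ one at a time. Given all other terms, an
exchange changes the expectation by $L^{-1}(\E\log Y'-\E\log Y)$, where
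\[
Y=\sum_lp_le^{L(X(s-l)\wedge K)},\qquad Y'=\sum_lp_le^{L(|g\ba_l|^2\wedge K)},
\]
and $(p_l)$ is a fixed probability vector. Expanding powers and using
Lemma~\ref{lem:good}(i), each fixed moment of $Y$ agrees with that of $Y'$ up to
$o(1)$, uniformly in $(p_l)$. Both variables lie in $[1,e^{LK}]$, where $\log$ is a
uniform limit of polynomials. So each exchange costs $o(1)$, and the total error
is at most $2L^{-1}\log n+o(m)$. Let $L\to\infty$ after $n\to\infty$.
\end{proof}

\subsection{Band error analysis}

\begin{theorem}\label{thm:band}
In the model of Section~2, for every $\rho>0$:
\begin{itemize}
\item[(a)] If $\alpha>\alpha_*(\rho)$ and $t/\log n\to\infty$, then
$P_{\rm band}\to0$.
\item[(b)] If $\alpha<\alpha_*(\rho)$, then for any $t=t(n)\geq1$, w.h.p.\ some
sub-channel has an idle signature with a strictly larger score than one of its
active signatures. In particular $P_{\rm band}\to1$.
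\end{itemize}
\end{theorem}

Part (b) also rules out any energy threshold, even one tuned to each sub-channel
with knowledge of the active set. The error that we construct needs no large
coherence. It occurs in a crowded sub-channel, where one user collects unusually
little interference and a nearly orthogonal idle signature collects unusually
much.

The proof uses the following quantities:
\[
x=\frac{\rho}{1-\beta^2}=\frac{1-\beta^2}{2\beta},\qquad
\theta=\frac{x}{1-\beta}=1+\frac{x}{1+\beta},\qquad
E=\beta-\frac{\rho\beta^2}{1-\beta^2}=\frac{\beta(1+\beta^2)}2 .
\]
Here $x$ will be the load of the crowded sub-channel and $\theta$ the level at which
the two scores cross. Note that $\alpha>\alpha_*$ means $R<E/2$. We need one
elementary inequality.

\begin{lemma}\label{lem:calc}
For $q\in[0,1]$ let $v=(1-q)/(1+q)$ and $f(q)=\beta\theta v+x\log(1-\beta v)$. Then
$f(q)\geq\max\{0,\,E/2-q^2\}$.
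\end{lemma}

\begin{proof}
As a function of $v$, $f$ is concave, vanishes at $0$ and is stationary at $1$. So
$f\geq0$. Insert $\beta\theta=(1+\beta)/2$ and
$-\log(1-\beta v)\leq\beta v+\beta^2v^2/2+\beta^3v^3/(3(1-\beta))$. Using also
$q^2/\beta\geq q^2$, we get
\[
\frac{q^2+f(q)-E/2}{\beta}\geq
q^2+\frac{1+\beta}2v-\frac{1-\beta^2}4v^2-\frac{\beta(1+\beta)}6v^3
-\frac{1+\beta^2}4 .
\]
The right side is concave in $\beta$, so we check the endpoints. At $\beta=0$ it is
$q^2-(1-v)^2/4\geq0$, because $1-v\leq2q$. At $\beta=1$ it is $q^2+v-v^3/3-1/2$. If
$v\geq3/5$, then $v-v^3/3\geq0.528$. If $v\leq3/5$, use $q^2\geq q-1/4$ and
$q+v\geq2\sqrt2-2$, the latter from $(1+q)(1+v)=2$. The expression is then at
least $0.828-0.25-0.072-0.5>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}(a)]
W.h.p.\ all sub-channels are good and, by Chernoff's bound, carry at most $Cm$ users
for a large $C$. By \eqref{eq:slots} it suffices to find $\eta>0$ such that w.h.p.
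\begin{equation}\label{eq:margin}
T(s)>(1+\eta)T(l)+\eta
\end{equation}
for all active $s$ and idle $l$ in the same sub-channel. Failure of
\eqref{eq:margin} for $(s_1,l)$ is the event \eqref{eq:event} with
\[
\tau=\beta(1+\eta),\qquad\psi(y,y')=\tau y-\beta y',\qquad\lambda=\beta(1-\eta).
\]
For small $\eta$ we have $\tau<1$, and by \eqref{eq:mgf} we may take
$M=1/((1-\tau)(1+\beta))$. The number $k$ of users is binomial with mean
$(\rho+o(1))m$, so
\[
\E\pi_k\leq e^{-mE_\eta+o(m)},\qquad E_\eta=\lambda-\rho(M-1).
\]
Since $E_\eta\to E$ as $\eta\to0$, we can fix $\eta$ with $E_\eta>2R$. Average
Lemma~\ref{lem:tail} over $k$, using Jensen's inequality for the fractional powers.
Then sum over at most $Cn^2$ choices of sub-channel, user and $l$. The result is
\[
e^{o(m)}\big(n^2e^{-mE_\eta}+ne^{-mE_\eta/2}+e^{-mE_\eta/5}+n^{-1}\big)\to0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}(b)]
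Fix $\delta>0$ with $R>E/2+4\delta$. Call $\B$ \emph{typical} if it is good and
\begin{equation}\label{eq:typical}
\sum_{d\text{ of order}>m}e^{X(d)}\leq ne^{\delta m}.
\end{equation}
A random $m$-subset is typical w.h.p., by Lemma~\ref{lem:peaks} with $r=1$ and
Markov's inequality. At most $m^2$ elements of $\Zn$ have order at most $m$.

Fix a typical $\B$ with $k=\lfloor xm\rfloor+1$ users. By translation invariance take
$s_1=0$. Let $\cL=\{l:X(l)\leq\sqrt m\}$. Since $X$ has average one, $|\cL|\geq n/2$.
For $l\in\cL$ and constants $K,\eta>0$ to be chosen, set
\[
U_l=\sum_{j\geq2}\big(X(s_j-l)\wedge K\big),\qquad V=\sum_{j\geq2}X(s_j),
\]
\[
\cE_l=\{l\text{ idle},\ U_l\geq(\theta+\eta)m,\ V\leq(\theta-1)m\}.
\]
On $\cE_l$ we have $T(l)\geq T(s_1)+\eta$. Let $N=\sum_{l\in\cL}1_{\cE_l}$ and
$I=\beta+x\log(1-\beta^2)$.

\emph{First moment}. For $l\in\cL$ we have $|\ba_l^H\ba_0|\leq m^{-1/4}$. By
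Lemma~\ref{lem:good}(i), the pair $(X(s-l),X(s))$ converges in law to two independent
unit exponentials, uniformly in $l$. For $\beta'\in(\beta,1)$, tilt the law of each of
$s_2,\dots,s_k$ by the weight
\[
\varphi(s)=e^{\beta'(X(s-l)-X(s))}\,1\{X(s-l)\leq K,\ X(s)\leq K\}.
\]
As $n\to\infty$ and then $K\to\infty$, $\E\varphi$ tends to $1/(1-\beta'^2)$, and the
tilted means of the pair tend to $1/(1-\beta')>\theta/x$ and
$1/(1+\beta')<(\theta-1)/x$. Also $\varphi(l)=0$ once $m>K$. Choose $\beta'$ close to
$\beta$, then $K$ large, then $\eta$ small. By Chebyshev's inequality, with tilted
probability at least $1/2$ both $\cE_l$ and $\beta'(U_l-V)\leq(\beta+\delta/2)m$ hold.
Undoing the tilt gives, for large $n$,
\begin{equation}\label{eq:first}
\PP(\cE_l)\geq\tfrac12(\E\varphi)^{k-1}e^{-(\beta+\delta/2)m}\geq e^{-m(I+\delta)} .
\end{equation}

\emph{Second moment}. For $l,l'\in\cL$ let $q=|\ba_l^H\ba_{l'}|$, let $v$ be as in
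Lemma~\ref{lem:calc}, and put $\gamma=\beta/(1+q)$. One user contributes a bounded
continuous factor to $e^{\gamma(U_l+U_{l'})-\beta V}$. By Lemma~\ref{lem:good}(i), which
is uniform in $\gamma$ by compactness, its mean is within $o(1)$ of the Gaussian value.
There $g\ba_0$ is asymptotically independent of $(g\ba_l,g\ba_{l'})$. Removing the
clipping and using \eqref{eq:mgf}, the mean is at most
\[
\frac{1}{(1-\beta)(1-\beta v)(1+\beta)}+o(1).
\]
Since $2\gamma=\beta(1+v)$, on $\cE_l\cap\cE_{l'}$ we have
$\gamma(U_l+U_{l'})-\beta V\geq(\beta+\beta\theta v)m$. Markov's inequality gives
\[
\PP(\cE_l\cap\cE_{l'})\leq e^{-m(I+f(q))+o(m)}.
\]
If $l-l'$ has order at most $m$, use $f\geq0$. Otherwise use $mf(q)\geq mE/2-X(l-l')$
and \eqref{eq:typical}. This yields
\[
\E N^2\leq ne^{-mI+o(m)}\big(m^2+ne^{\delta m-mE/2}\big).
\]
The second term dominates because $R>E/2$. With \eqref{eq:first},
\begin{equation}\label{eq:pz}
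\PP(N>0)\geq\frac{(\E N)^2}{\E N^2}\geq e^{-m(I-E/2+3\delta)-o(m)}.
\end{equation}

\emph{Data and noise}. Given signatures for which $\cE_l$ holds, $\widehat T(s_1)-\widehat
T(l)$ has mean at most $-\eta$. Its variance is at most $Cm^2$ for every $t$, since
$T\leq k$. By Cantelli's inequality it is negative with probability at least
$\eta^2/(\eta^2+Cm^2)=e^{-o(m)}$.

\emph{Many sub-channels}. Reveal the first $c'=\lfloor n/(2m^2)\rfloor$ sub-channels in
turn, each with its users, data and noise. They occupy at most $n/(2m)$ subcarriers. By
Markov's inequality they hold at most $k_u/\sqrt m$ users w.h.p. Condition on a history
in which this number has not been exceeded.

A uniform $m$-subset avoids the occupied subcarriers with probability at least $1/2$, so
the next sub-channel is still typical w.h.p. Independently, its number of users is
binomial, with $\Theta(n)$ trials and mean $(\rho+o(1))m$. By Stirling's formula it equals
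$\lfloor xm\rfloor+1$ with probability $e^{-m(E-I)+o(m)}$, because
\[
x\log(x/\rho)-x+\rho=-x\log(1-\beta^2)-x\beta^2=E-I .
\]
Together with \eqref{eq:pz}, the next sub-channel ranks an idle signature strictly above
an active one with conditional probability at least $p=e^{-m(E/2+4\delta)}$. The
probability that this never happens is at most $o(1)+(1-p)^{c'}$, and $pc'\to\infty$.
\end{proof}

\subsection{User detection analysis}

\begin{theorem}\label{thm:user}
In the model of Section~2, let $t/\log n\to\infty$.
\begin{itemize}
\item[(a)] If $\alpha>\alpha_1(\rho)$, then $P_{\rm md}\to0$.
\item[(b)] If $\rho\geq1$ and $\alpha<\alpha_1(\rho)$, then $P_{\rm md}\to1$.
\item[(c)] If $\rho<1$, there is $\alpha_0(\rho)<\alpha_1(\rho)$ such that
$P_{\rm md}\to0$ for all $\alpha>\alpha_0(\rho)$.
\end{itemize}
\end{theorem}

The role of full load has a physical explanation, which the proof does not use. The
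function $T$ is, up to sign and scale, the energy of a Hopfield network whose stored
patterns are the active signatures. An active signature scores about $1+\rho$, and the
tilt that lifts an idle signature to this level corresponds to the temperature $1+\rho$.
The spin-glass temperature of the Hopfield model is $1+\sqrt\rho$ \cite{AGS}. The two
temperatures cross at $\rho=1$.

\begin{proof}
Put $I_1=1/\alpha_1(\rho)$ and $\beta_1=1/(1+\rho)$. W.h.p.\ the given user's sub-channel
is good and carries $k=(\rho+o(1))m$ users. Condition on such a $k$, and let the given
user have signature $s_1$. By Lemma~\ref{lem:good}(ii) and Chebyshev's inequality,
$T(s_1)\to1+\rho$ in probability. In view of \eqref{eq:slots}, it remains to locate the
largest values of $T$ relative to $1+\rho$.

(a) Apply Lemma~\ref{lem:tail} with $\tau=\beta_1$, $\psi(y,y')=\beta_1y$, $M=1+1/\rho$ and
$\lambda=\beta_1(1+\rho-\eta)$. Then $\pi_k=e^{-m(I_1-\beta_1\eta)+o(m)}$. Since $R<I_1$,
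a union bound over $l$ shows that, for small $\eta$, w.h.p.\ no idle signature has
$T(l)\geq1+\rho-\eta$.

(b) Here $I_1\leq1-\log2<1/2$. Fix $R'$ with $I_1<R'<\min(R,1/2)$, and let $n'=\lceil
e^{R'm}\rceil$ and $\cL=\{0,\dots,n'-1\}$. Every $d$ with $0<|d|<n'$ has order greater than
$m$. By Lemma~\ref{lem:peaks} and Markov's inequality, w.h.p.
\begin{equation}\label{eq:subcode}
\sum_{0<|d|<n'}e^{X(d)}\leq n'e^{o(m)} .
\end{equation}
Fix a good $\B$ with this property. It implies $|\ba_l^H\ba_{l'}|^2\leq1/2$ for distinct
$l,l'\in\cL$.

We first work with Gaussian users. Let $w=1+1/\rho$, and let $N$ count the $l\in\cL$ with
$\|G\ba_l\|^2\geq wk$. The tail of the Gamma distribution gives $\E N=n'e^{-mI_1+o(m)}$. By
\eqref{eq:mgf}, two signatures with correlation $q$ are both counted with probability at
most $e^{-k\Lambda(q)}$, where
\[
\Lambda(q)=\max_{0<\gamma<1/(1+q)}\{2\gamma w+\log\Delta\},\qquad
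\Delta=(1-\gamma)^2-\gamma^2q^2 .
\]
The objective is strictly concave. Its maximizer satisfies $w\Delta=1-\gamma+\gamma q^2$,
so that
\[
w-1=\frac{\gamma(1-\gamma)+\gamma(1+\gamma)q^2}{\Delta}\geq\frac{\gamma}{\sqrt\Delta}.
\]
Consequently $d\Lambda/d(q^2)=-\gamma^2/\Delta\geq-1/\rho^2$. As $\rho\Lambda(0)=2I_1$, the
pair probability is at most $\exp(-2mI_1+X(l-l')/\rho+o(m))$. Now $\rho\geq1$ and
\eqref{eq:subcode} give $\E N^2\leq e^{o(m)}(\E N)^2$.

By the Paley--Zygmund inequality, $N\geq N_0:=\lceil\E N/2\rceil$ with probability
$e^{-o(m)}$. The $N_0$-th largest of the numbers $\|G\ba_l\|$ is a $1$-Lipschitz function
of $G$. By Gaussian concentration, w.h.p.\ there are $N_0$ signatures in $\cL$ with
$\|G\ba_l\|\geq\sqrt{(1+\rho)m}-o(\sqrt m)$.

To get strictly above this level, let $G'$ be an independent copy of $G$. For
$\zeta\in(0,1)$, the matrix $\widetilde G=\sqrt{1-\zeta^2}\,G+\zeta G'$ has the same law as
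$G$. With $u_l=G\ba_l/\|G\ba_l\|$,
\[
\|\widetilde G\ba_l\|\geq\sqrt{1-\zeta^2}\,\|G\ba_l\|+\zeta\re(u_l^HG'\ba_l).
\]
Given $G$, the variables $\re(u_l^HG'\ba_l)$ are jointly Gaussian with variance $1/2$ and
correlations at most $2^{-1/2}$. Since $\log N_0\geq c_0m$, Sudakov's inequality and
concentration show that their maximum over the $N_0$ signatures is at least $c_0\sqrt m$
w.h.p. The gain is linear in $\zeta$ and the loss is quadratic. Fixing a small $\zeta$, we
obtain $\eta>0$ such that w.h.p.
\[
\max_{l\in\cL}\|G\ba_l\|^2\geq(1+\rho+4\eta)m .
\]

The maximizer $l^*$ depends only on $G^HG$. By left unitary invariance, the direction of
$G\ba_{l^*}$ is uniform and independent of its length. The law of large numbers then gives
$\Phi_K^G(\cL)\geq(1+\rho+3\eta)m$ w.h.p., for a large fixed $K$. By
Lemma~\ref{lem:gauss}, $\Phi_K(\cL)\geq(1+\rho+\eta)m$ with probability at least
$1-e^{-c_0m}$. The same holds for each translate of $\cL$. Taking $k$ disjoint translates,
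w.h.p.\ at least $k$ signatures have $T\geq1+\rho+\eta$. They all outrank $s_1$, so the user
is missed.

(c) Again we begin with Gaussian users. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of
$G^HG/m$. In probability, the largest tends to $(1+\sqrt\rho)^2$ and their empirical law
tends to the Marchenko--Pastur law $\mu$ \cite{BS}. This law satisfies
$\int(z(\gamma)-y)^{-1}d\mu(y)=\gamma$, where
\[
z(\gamma)=\frac1\gamma+\frac{\rho}{1-\gamma},\qquad
0<\gamma<\gamma_c:=\frac1{1+\sqrt\rho}.
\]
On $(0,1)$ the function $z$ is strictly convex, with minimum $(1+\sqrt\rho)^2$ at $\gamma_c$.

Given the eigenvalues, $\|G\ba_l\|^2/m$ has the law of $\sum_i\mu_i\xi_i/\sum_i\xi_i$ with
independent unit exponentials $\xi_i$. For $z>\max(\vartheta,\mu_1,\dots,\mu_m)$, Markov's
inequality applied to $\exp\big(\sum_i(\mu_i-\vartheta)\xi_i/(z-\vartheta)\big)$ gives
\begin{equation}\label{eq:sphere}
\PP\big(\|G\ba_l\|^2\geq\vartheta m\,\big|\,\mu_1,\dots,\mu_m\big)
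\leq\prod_{i=1}^m\frac{z-\vartheta}{z-\mu_i}.
\end{equation}
Take $\vartheta=1+\rho$ and $z=z(\gamma)$ with $\gamma<\gamma_c$. Integrating the transform
of $\mu$ shows that the right side is $e^{-mQ(\gamma)+o(m)}$ w.h.p., where
\[
Q(\gamma)=-\log\gamma+\frac{\rho\gamma}{1-\gamma}+\rho\log(1-\gamma)
-\log\big(z(\gamma)-1-\rho\big).
\]
This formula defines a smooth function on all of $(0,1)$, with $Q(\beta_1)=I_1$ and
\[
Q'(\gamma)=z'(\gamma)\Big(\gamma-\frac1{z(\gamma)-1-\rho}\Big).
\]
Because $\rho<1$, we have $\gamma_c<\beta_1$. On $(\gamma_c,\beta_1)$ the first factor is
positive and the second is negative. Hence $Q(\gamma_c)>I_1$, and we can fix
$\gamma<\gamma_c$ with $Q(\gamma)>I_1$. Lower $\vartheta$ slightly and sum
\eqref{eq:sphere} over $l$. We obtain $\eta>0$ and $R_0>I_1$, depending only on $\rho$, such
that $\max_l\|G\ba_l\|^2\leq(1+\rho-3\eta)m$ w.h.p.\ whenever $R<R_0$. By
Lemma~\ref{lem:gauss}, for every fixed $K$, w.h.p.
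\[
\Phi_K(\Zn)\leq(1+\rho-2\eta)m .
\]

On this event, an idle $l$ with $T(l)\geq1+\rho-\eta'$, where $0<\eta'\leq\eta$, must have
$\sum_j(X(s_j-l)-K)_+\geq\eta m$. Put $\delta=(1-\beta_1)/2$. Such an $l$ satisfies
\eqref{eq:event} with
\[
\tau=\beta_1+\delta,\qquad\psi(y,y')=\beta_1y+\delta(y-K)_+,\qquad
\lambda=\beta_1(1+\rho-\eta')+\delta\eta .
\]
By dominated convergence, $M$ can be taken arbitrarily close to $1+1/\rho$ when $K$ is
large. For large $K$ and small $\eta'$ we thus have $\pi_k\leq e^{-m(I_1+\delta\eta/2)}$. By
Lemma~\ref{lem:tail}, w.h.p.\ there is no such $l$ if also $R<I_1+\delta\eta/2$. This proves
(c) with $1/\alpha_0=\min(R_0,I_1+\delta\eta/2)$.
\end{proof}

\section{Evaluations}

Table~\ref{tab} evaluates \eqref{eq:thresholds}. The entries are limits as $n\to\infty$, and
we make no claim about the speed of convergence. As $\rho\to0$ we have $\alpha_*\to2$. As
$\rho\to\infty$ we have $\alpha_*\sim8\rho$ and $\alpha_1\sim2\rho$, so at heavy load
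protecting the whole band takes four times the width needed for a given user.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
load $\rho$ & $1/4$ & $1/2$ & $1$ & $2$ & $4$\\ \hline
whole band & $4.28$ & $5.97$ & $9.46$ & $16.9$ & $32.5$\\
given user & $(1.67)$ & $(2.22)$ & $3.26$ & $5.29$ & $9.31$
\end{tabular}
\caption{Critical values of $m/\log n$, rounded. The values in parentheses are upper bounds
that are not tight, by Theorem~\ref{thm:user}(c).}
\label{tab}
\end{table}

The sparsity capture effect of \cite{WFG21} controls the number of users in each
sub-channel. For $\rho<1$, Chernoff's bound shows that w.h.p.\ every sub-channel has fewer
users than subcarriers once $\alpha(\rho-1-\log\rho)>1$. Theorem~\ref{thm:band} shows that
this property is neither sufficient nor necessary for error-free energy detection. At
$\rho=1/4$ and $\alpha=3$ it holds, yet $P_{\rm band}\to1$ for any number of slots. At
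$\rho=2$ and $\alpha=17$ a typical sub-channel has twice as many users as subcarriers, yet
$P_{\rm band}\to0$ when $t/\log n\to\infty$.

\section{Conclusion}

For single-tap users of equal power, we found the sub-channel width at which time-averaged
energy detection becomes error-free across the band, at every load. We also found the
critical width for a given user at and above full load, and showed that its formula fails
at every smaller load. The per-user threshold for $\rho<1$ remains open. It appears to
require the low-temperature free energy of a Hopfield model with phase-valued spins, for
which the recent work \cite{ABCHIM,CCM} is a natural starting point. Multipath channels,
unequal powers and achievability with $t$ of order $\log n$ are not covered here.

\begin{thebibliography}{99}

\bibitem{WFG21}
G.~Wunder, A.~Flinth, and B.~Gro\ss.
\newblock Measure concentration on the OFDM-based random access channel.
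\newblock arXiv:2105.10270, 2021.

\bibitem{WFG22}
G.~Wunder, A.~Flinth, and B.~Gro\ss.
\newblock One-shot messaging at any load through random sub-channeling in OFDM.
\newblock arXiv:2209.11056, 2022.

\bibitem{FRG}
A.~K. Fletcher, S.~Rangan, and V.~K. Goyal.
\newblock On-off random access channels: A compressed sensing framework.
\newblock arXiv:0903.1022, 2009.

\bibitem{GRSV}
R.~Gribonval, H.~Rauhut, K.~Schnass, and P.~Vandergheynst.
\newblock Atoms of all channels, unite! Average case analysis of multi-channel sparse
recovery using greedy algorithms.
\newblock {\em J. Fourier Anal. Appl.}, 14:655--687, 2008.

\bibitem{RMT}
L.~Ramesh, C.~R. Murthy, and H.~Tyagi.
\newblock Sample-measurement tradeoff in support recovery under a subgaussian prior.
\newblock arXiv:1912.11247, 2019.

\bibitem{FHJC}
A.~Fengler, S.~Haghighatshoar, P.~Jung, and G.~Caire.
\newblock Non-Bayesian activity detection, large-scale fading coefficient estimation, and
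unsourced random access with a massive MIMO receiver.
\newblock {\em IEEE Trans. Inf. Theory}, 67(5):2925--2951, 2021.

\bibitem{BKNLL}
N.~Barnfield, J.~Kim, E.~Nichani, J.~D. Lee, and Y.~M. Lu.
\newblock Sharp capacity thresholds in linear associative memory: From top-1 retrieval to
tail-average learning.
\newblock arXiv:2605.05189, 2026.

\bibitem{SZ}
R.~Salem and A.~Zygmund.
\newblock On lacunary trigonometric series.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 33:333--338, 1947.

\bibitem{Gallager}
R.~G. Gallager.
\newblock The random coding bound is tight for the average code.
\newblock {\em IEEE Trans. Inf. Theory}, 19(2):244--246, 1973.

\bibitem{Frieze}
A.~M. Frieze.
\newblock On the independence number of random graphs.
\newblock {\em Discrete Math.}, 81:171--175, 1990.

\bibitem{MS}
A.~Montanari and B.~Saeed.
\newblock Universality of empirical risk minimization.
\newblock In {\em Conference on Learning Theory}, 2022.

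\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{AGS}
D.~J. Amit, H.~Gutfreund, and H.~Sompolinsky.
\newblock Statistical mechanics of neural networks near saturation.
\newblock {\em Ann. Physics}, 173:30--67, 1987.

\bibitem{BS}
Z.~Bai and J.~W. Silverstein.
\newblock {\em Spectral Analysis of Large Dimensional Random Matrices}.
\newblock Springer, second edition, 2010.

\bibitem{ABCHIM}
A.~Ali, J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat.
\newblock Free energy of the Hopfield model.
\newblock arXiv:2611.03306, 2026.

\bibitem{CCM}
F.~Camilli, P.~Contucci, and E.~Mingione.
\newblock The solution of the Hopfield model with Gaussian patterns.
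\newblock arXiv:2610.32618, 2026.

\end{thebibliography}

\end{document}
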